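\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\du}{{\downarrow\uparrow}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\gr}[2]{{}^{#1\!}/#2}

\begin{document}

\title{On the limits of witnessed non-redundancy\\ of graded attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vychodil proved that data over a finite residuated lattice always have a base of graded attribute implications with witnessed non-redundancy, provided that the hedge used to interpret the rules is idempotent and satisfies $(a\to b)^*\le a^*\to b^*$. We show that the inequality is necessary: on every finite residuated lattice, each monotone idempotent hedge which violates it admits data with no such base. On finite chains we obtain a dichotomy. For each such hedge, the existence of a witnessed base is NP-complete when a complete set of rules is given, and NEXP-complete when the data are given. On the four-element \L ukasiewicz chain with a threshold hedge, the same holds for bases given by pseudo-intents, and there is a table with three attributes which has no system of pseudo-intents at all.
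\end{abstract}

\section{Introduction}
In this paper, we ask for which interpretations of graded if-then rules one can find non-redundant bases of the Guigues--Duquenne kind. The rules are graded attribute implications, such as
\[
\{\gr{2/3}{\textit{old}},\ \gr{1}{\textit{high mileage}}\}\Rightarrow\{\gr{2/3}{\textit{cheap}}\}.
\]
Their meaning depends on a hedge ${}^*$: an object which matches the antecedent to degree $a$ has to match the consequent to degree at least $a^*$.

Vychodil~\cite{V1} calls the non-redundancy of a set of rules \emph{witnessed} if the antecedent of each rule satisfies all the other rules. He showed that this property, together with saturation of consequents, characterizes bases given by pseudo-intents. He transformed any complete set of rules into such a base, first for globalization~\cite{V1} and then, on finite scales, for all idempotent hedges satisfying H\'ajek's axiom~\cite{Haj}
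\begin{equation}\label{eq:K}
(a\to b)^*\le a^*\to b^*,
\end{equation}
see~\cite{V2}. He also expected the approach to carry over to more general frameworks, such as~\cite{KMO}.

There are natural hedges which violate~\eqref{eq:K}. Take the \L ukasiewicz chain $\{0,\frac13,\frac23,1\}$ and disregard matches below one half:
\begin{equation}\label{eq:thr}
0^*=(\tfrac13)^*=0,\qquad(\tfrac23)^*=\tfrac23,\qquad 1^*=1.
\end{equation}
This hedge lies between globalization and the identity, and for both of these the transformation runs in polynomial time. For~\eqref{eq:thr}, we show that even deciding whether the desired output exists is intractable.

More generally, fix a finite residuated lattice and a monotone idempotent hedge. We prove the following.
\begin{itemize}
\item All data have witnessed bases if and only if~\eqref{eq:K} holds (Theorem~\ref{th:char}).
\item If the lattice is a chain and~\eqref{eq:K} fails, then the existence of a witnessed base is NP-complete for sets of rules and NEXP-complete for data tables (Theorem~\ref{th:hard}\,(i)).
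\item For the hedge~\eqref{eq:thr}, both completeness results hold also for bases given by pseudo-intents (Theorem~\ref{th:hard}\,(ii)).
\end{itemize}
Thus, among monotone idempotent hedges, the existence theorem of~\cite{V1,V2} cannot be extended by a single further hedge.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:rel} reviews earlier work. The constructions and proofs are in Section~\ref{sec:res}. Section~\ref{sec:com} discusses consequences and open problems.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\LL=\langle L,\wedge,\vee,\otimes,\to,0,1\rangle$ is a \emph{finite} residuated lattice. That is, $L$ is a lattice with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le b\to c$. In a \L ukasiewicz chain $\{0,\frac1n,\dots,1\}$, we have $a\otimes b=\max\{0,a+b-1\}$.

\begin{definition}
A \emph{hedge} is a monotone map ${}^*\colon L\to L$ such that $1^*=1$, $a^*\le a$, and $a^{**}=a^*$. Its set of fixed points is denoted by $K$. The hedge is \emph{multiplicative} if $K$ is closed under $\otimes$.
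\end{definition}

Clearly, $a^*$ is the greatest element of $K$ below or equal to $a$. A hedge is multiplicative iff it satisfies~\eqref{eq:K}. Indeed, for $a,b\in K$, \eqref{eq:K} gives $a\le(b\to a\otimes b)^*\le b\to(a\otimes b)^*$, so $a\otimes b\in K$. Conversely, $(a\to b)^*\otimes a^*$ is at most $b$, and if it lies in $K$, it is at most $b^*$. Hence the hedges of~\cite{V1,V2} are exactly the multiplicative ones.

Let $Y$ be a finite set of attributes. Inclusion, $\cap$, $\cup$, $c\otimes A$, and $c\to A$ are defined componentwise for $\LL$-sets $A\in L^Y$. Subsets of $Y$ are identified with their characteristic functions, and $\{\gr{a}{y},z\}$ has degree $a$ at $y$, $1$ at $z$, and $0$ elsewhere. A graded (fuzzy) attribute implication, shortly an FAI, is an expression $A\Rightarrow B$ with $A,B\in L^Y$. Its degree of truth in $M\in L^Y$ is
\[
\|A\Rightarrow B\|_M=S(A,M)^*\to S(B,M),\quad\text{where }S(A,M)=\textstyle\bigwedge_{y}(A(y)\to M(y)).
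\]
We say that $M$ \emph{satisfies} $A\Rightarrow B$ if this degree is $1$. By adjointness, this means that for every $c\in K$,
\begin{equation}\label{eq:inst}
c\otimes A\subseteq M\quad\text{implies}\quad c\otimes B\subseteq M.
\end{equation}
We call~\eqref{eq:inst} the \emph{$c$-instance} of $A\Rightarrow B$. It \emph{applies} to $M$ if $c\otimes A\subseteq M$.

A model of a set $\Sigma$ of FAIs is an $\LL$-set satisfying all of them. The set $\Mod(\Sigma)$ of models is closed under intersections, so there is a least model $[A]_\Sigma$ containing $A$. Sets of FAIs are \emph{equivalent} if they have the same models, and $\Sigma$ \emph{entails} an FAI if all its models satisfy it. By~\eqref{eq:inst}, the greatest $B$ such that $\Sigma$ entails $A\Rightarrow B$ is
\begin{equation}\label{eq:sat}
\langle A\rangle_\Sigma=\textstyle\bigcap_{c\in K}\bigl(c\to[c\otimes A]_\Sigma\bigr).
\end{equation}

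\begin{definition}
A set $\Sigma$ is \emph{witnessed} if it is non-redundant (no proper subset is equivalent to it) and $A\in\Mod(\Sigma\setminus\{A\Rightarrow B\})$ for every $A\Rightarrow B\in\Sigma$. It has \emph{maximal consequents} if all its FAIs are of the form $A\Rightarrow\langle A\rangle_\Sigma$.
\end{definition}

If $B\nsubseteq A$ for all $A\Rightarrow B\in\Sigma$, then non-redundancy follows from the condition on antecedents. For multiplicative hedges, $\langle A\rangle_\Sigma=[A]_\Sigma$, so maximal consequents are the saturated consequents of~\cite{V1}.

\section{Existence of Bases: Overview and Related Work}\label{sec:rel}
A formal $\LL$-context $\mathbf I$ is a table with rows $I_x\in L^Y$, indexed by a finite non-empty set $X$. A set $\Sigma$ is \emph{complete} in $\mathbf I$ if it entails exactly the FAIs satisfied by all rows. This agrees with the usual graded definition, because $t\le\|A\Rightarrow B\|_M$ iff $M$ satisfies $A\Rightarrow t\otimes B$. If $\Gamma$ is complete in $\mathbf I$, then the complete sets are those equivalent to $\Gamma$, and $\langle A\rangle_\Gamma$ equals
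\[
A^\du=\textstyle\bigcap_{x\in X}\bigl(S(A,I_x)^*\to I_x\bigr).
\]
A \emph{witnessed base} of $\mathbf I$ is a witnessed complete set.

Belohlavek, Chlupova, and Vychodil~\cite{BCV} generalized the pseudo-intents of~\cite{GD} as follows. Let $\mathcal U=\{P\in L^Y;\,P\ne P^\du\}$. A set $\mathcal P\subseteq\mathcal U$ is a \emph{system of pseudo-intents} if, for all $P\in\mathcal U$,
\[
P\in\mathcal P\quad\text{iff}\quad P\text{ satisfies }Q\Rightarrow Q^\du\text{ for all }Q\in\mathcal P\setminus\{P\}.
\]
If $\{P\Rightarrow P^\du;\,P\in\mathcal P\}$ is also complete, we call it a \emph{base given by pseudo-intents}. For multiplicative hedges completeness is automatic~\cite{BV}.

As in~\cite[Theorem 10]{V1}, bases given by pseudo-intents are exactly the witnessed bases with maximal consequents. Indeed, being witnessed is the ``only if'' part of the condition above. The ``if'' part follows from completeness, since $P\in\mathcal U$ violates the entailed FAI $P\Rightarrow P^\du$ and so is not a model.

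Systems of pseudo-intents for general multiplicative hedges were first computed by searching the maximal independent sets of a graph on $\mathcal U$~\cite{BVg}. The following result, which extends~\cite{V1}, made the search unnecessary.

\begin{proposition}[{\cite[Theorem 1, Corollaries 2 and 3]{V2}}]\label{pr:V}
If ${}^*$ is multiplicative, every formal $\LL$-context has a base given by pseudo-intents. One can be computed in polynomial time from any complete set.
\end{proposition}

Hedges which need not satisfy~\eqref{eq:K} are studied in~\cite{EGN}. Hedges in multi-adjoint concept lattices appear in~\cite{KMO}, and pseudo-intents were recently brought to the multi-adjoint framework in~\cite{CMO}. The counterexamples to existence that we know of use infinite scales~\cite[Example 5.13]{BV}. In the two-valued case, recognizing pseudo-intents is coNP-complete~\cite{BK}, and they cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$~\cite{Bab}. These two results concern a base which always exists, whereas ours concern existence itself.

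\section{Results}\label{sec:res}
We start with a small example. It rests on the familiar fact that a directed cycle of odd length has no kernel.

\begin{example}\label{ex:three}
Consider the four-element \L ukasiewicz chain with~\eqref{eq:thr}. In this example only, we write its degrees as $0,1,2,3$. The non-trivial instances of $A\Rightarrow B$ are then $A\Rightarrow B$ and $A-1\Rightarrow B-1$, with subtraction truncated at $0$. Let $Y=\mathbb Z_3$ and let the rows be the cyclic shifts of $(0,3,3)$ and $(0,2,3)$.

The fixed points of ${}^\du$ are the intersections of rows and of cyclic shifts of $(1,3,3)$. Hence $A^\du(v)=3$ if $A(v)=2$ and $A(v-1)\ge1$, and $A^\du(v)=A(v)$ otherwise. Suppose that $\mathcal P$ is a system of pseudo-intents. Call $v$ \emph{active} if some $Q_v\in\mathcal P$ has $Q_v(v-1)=1$ and $Q_v(v)=2$.

Suppose that $v-1$ and $v$ are both active. Then $Q_{v-1}\neq Q_v$ and $Q_{v-1}-1\subseteq Q_v$, while $Q_{v-1}^\du-1$ has degree $2$ at $v-1$. So $Q_v$ violates $Q_{v-1}\Rightarrow Q_{v-1}^\du$, which is impossible.

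Suppose that $v$ is not active, and order the coordinates as $v-1,v,v+1$. Then $(1,2,0)\in\mathcal U\setminus\mathcal P$ violates $Q\Rightarrow Q^\du$ for some $Q\in\mathcal P$. No proper subset of $(1,2,0)$ is in $\mathcal U$, so it is the shifted instance that fails: $Q\subseteq(2,3,1)$ and $Q^\du\nsubseteq(2,3,1)$. This forces $Q(v-1)=2$ and $Q(v+1)=1$, so $v-1$ is active.

Thus exactly one of any two consecutive elements of $\mathbb Z_3$ is active, which is absurd. The context has no system of pseudo-intents.
\end{example}

To handle all hedges, we use the usual bound on the length of forward chaining, cf.~\cite{HK}.

\begin{lemma}\label{le:short}
Let $\Sigma$ entail all FAIs of $\Gamma$, and let $Z\subseteq Y$ be a model of $\Sigma$ containing all their antecedents. Then some $\Sigma_0\subseteq\Sigma$ with $|\Sigma_0|\le|L|^2|Z||\Gamma|$ entails all FAIs of $\Gamma$. If $\Sigma$ is witnessed, all antecedents in $\Sigma\setminus\Sigma_0$ are models of $\Gamma$.
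\end{lemma}
\begin{proof}
For $A\Rightarrow B\in\Gamma$ and $c\in K$, we reach $[c\otimes A]_\Sigma\subseteq Z$ from $c\otimes A$ by repeatedly adding the consequent of a violated instance. This takes at most $|L||Z|$ steps. Let $\Sigma_0$ consist of all FAIs used. The last claim holds because the remaining antecedents are models of $\Sigma_0$.
\end{proof}

\begin{theorem}\label{th:char}
For a finite residuated lattice $\LL$ with a hedge ${}^*$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] the hedge is multiplicative;
\item[(ii)] every formal $\LL$-context has a base given by pseudo-intents;
\item[(iii)] every formal $\LL$-context has a witnessed base;
\item[(iv)] every set of FAIs is equivalent to a witnessed one.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:V}, (i) implies (ii), which trivially implies (iii). Each set of FAIs is complete in the context whose rows are its models, so (iii) implies (iv).

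Suppose that $a,b\in K$ and $a\otimes b\notin K$. Put $w=(a\otimes b)^*$ and $n=6|L|^4+1$. Over the attributes $r,p,q,k_1,s_1,\dots,k_n,s_n$, let
\begin{align*}
\Gamma_0&=\bigl\{\{\gr{x}{r}\}\Rightarrow\{\gr{a\otimes x}{p}\};\,x\in L\bigr\}\cup\bigl\{\{p\}\Rightarrow\{q\}\bigr\},\\
\Gamma&=\Gamma_0\cup\bigl\{\{r,k_i\}\Rightarrow\{s_i\};\,1\le i\le n\bigr\}.
\end{align*}
The models of $\Gamma$ are described by
\[
a\otimes M(r)\le M(p),\qquad M(p)^*\le M(q),\qquad(M(r)\wedge M(k_i))^*\le M(s_i),
\]
and those of $\Gamma_0$ by the first two inequalities. Assume that a witnessed $\Sigma$ is equivalent to $\Gamma$. Lemma~\ref{le:short}, applied to $\Gamma_0$ and $Z=\{r,p,q\}$, gives a set $\Sigma_0$ of size at most $6|L|^3$.

The $\LL$-set $W_i=\{\gr{b}{r},\gr{a\otimes b}{p},\gr{w}{q},\gr{b}{k_i},\gr{b}{s_i}\}$ is a model. Lower its degree at $s_i$ to $b\wedge(a\to w)$. Since $a\otimes b\nleq w$, the result is not a model, so it violates the $d$-instance of some $Q\Rightarrow B\in\Sigma$. As $d\otimes B\subseteq W_i$, the violation occurs at $s_i$. Therefore
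\begin{equation}\label{eq:viol}
d\otimes Q(q)\le w,\qquad a\otimes d\otimes Q(s_i)\le w,\qquad a\otimes d\otimes B(s_i)\nleq w.
\end{equation}
One instance cannot serve two indices, because $d\otimes B(s_i)\ne0=W_j(s_i)$ for $j\ne i$. Since $n>|L||\Sigma_0|$, we can choose $i$ so that $Q\Rightarrow B\notin\Sigma_0$. Then $Q$ is a model of $\Gamma_0$, whence $(a\otimes Q(r))^*\le Q(q)$.

Now $\Gamma$ entails $Q\Rightarrow B$, and so
\[
a\otimes B(s_i)\le[a\otimes Q]_\Gamma(s_i)\le(a\otimes Q(s_i))\vee(a\otimes Q(r))^*\le(a\otimes Q(s_i))\vee Q(q).
\]
Multiplying by $d$ contradicts~\eqref{eq:viol}.
\end{proof}

We turn to the complexity of deciding which sets have a witnessed equivalent. First we need a class of sets which have one under every hedge. Call $\Delta$ \emph{stable} if $c\to M\in\Mod(\Delta)$ for all $M\in\Mod(\Delta)$ and $c\in K$. The next proof adapts the classical argument with quasi-closed sets~\cite{GD,GW}.

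\begin{lemma}\label{le:stable}
Let $\Delta$ be stable. Then $c\otimes[A]_\Delta\subseteq[c\otimes A]_\Delta$ for all $c\in K$, and $\Delta$ is equivalent to a witnessed set with maximal consequents.
\end{lemma}
\begin{proof}
We omit the subscript $\Delta$. The first claim holds because $c\to[c\otimes A]$ is a model containing $A$. In particular, $\langle A\rangle=[A]$.

Call a non-model $P$ \emph{quasi-closed} if $P\cap D$ is a model for every model $D\nsupseteq P$. List the quasi-closed sets so that $P$ precedes $Q$ whenever $[P]\supset[Q]$, or $[P]=[Q]$ and $P\subset Q$. Go through the list and accept $P\Rightarrow[P]$ iff $P$ satisfies all FAIs accepted so far. Let $\Sigma$ be the result.

Clearly, $\Mod(\Delta)\subseteq\Mod(\Sigma)$. A minimal element of $\Mod(\Sigma)\setminus\Mod(\Delta)$ would be quasi-closed, would be accepted, and would violate its own FAI. Hence the two sets are equivalent.

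It remains to check that if $P$ is accepted before $Q$ and $c\otimes Q\subseteq P$, then $c\otimes[Q]\subseteq P$. Put $D=[P\cap Q]$. Since $c\otimes Q\subseteq P\cap Q$, we have $c\otimes[Q]\subseteq D$. If $P\nsubseteq D$, then $P\cap D$ is a model containing $P\cap Q$, so $D\subseteq P$ and we are done.

Otherwise $[P]=D\subseteq[Q]$, and the order of the list gives $[P]=[Q]$. Then $P\cap Q$ is quasi-closed, has the same closure, and satisfies all FAIs accepted before $P$. If $P\cap Q\ne P$, it was accepted before $P$, and $P$ violates its FAI. If $P\cap Q=P$, then $Q$ violates $P\Rightarrow[P]$. Both cases contradict the construction.
\end{proof}

\subsection*{The construction}
From now on, $\LL$ is a fixed finite chain and ${}^*$ is not multiplicative. We write $x^-$ for the predecessor of $x>0$ and fix the following degrees:
\begin{itemize}
\item $\varepsilon$ is the greatest product of two elements of $K$ which is not in $K$, and $o=\varepsilon^-$;
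\item $a$ is the least element of $K$ such that $a\otimes b=\varepsilon$ for some $b\in K$, and $b$ is the greatest such element for this $a$;
\item $\nu$ is the least degree with $a\otimes\nu=a$, and $\eta=b\to o$.
\end{itemize}
The set $K'=K\cup\{x;\,x\le\varepsilon\}$ is closed under $\otimes$. For~\eqref{eq:thr}, we have $o=0$, $\varepsilon=\eta=\frac13$, $a=b=\frac23$, and $\nu=1$.

\begin{lemma}\label{le:ar}
We have $\varepsilon<a\le b<\nu$ and $o\le\eta<a$. Moreover, for $c,d\in K$ and $x\in K'$:
\begin{enumerate}
\item[(i)] if $c\le\varepsilon$, then $c\le o$;
\item[(ii)] if $o<c\otimes d\le\varepsilon$, then $c\ge a$ and $d\ge a$;
\item[(iii)] if $c<a$, then $c\le\eta$;
\item[(iv)] if $x\otimes\nu\le b$, then $x\otimes a\le\varepsilon$ and $x\otimes\eta\le o$.
\end{enumerate}
\end{lemma}
\begin{proof}
The initial inequalities, (i), and (ii) follow from $a\otimes b=\varepsilon\notin K$ and the choice of $a$. If $c<a$, then $c\otimes b\le\varepsilon$, so $c\otimes b\le o$ by (ii). This proves (iii). In (iv), $x\otimes a=x\otimes\nu\otimes a\le\varepsilon$. If $x>b$, then $x\in K$ and $x\otimes a=\varepsilon$, contrary to the choice of $b$. So $x\le b$ and $x\otimes\eta\le o$.
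\end{proof}

We reduce from a labelling problem. Take two disjoint groups of $n$ Boolean variables, called sides $0$ and $1$, and let $V_\iota$ be the set of the $2n$ literals of side $\iota$. A \emph{name} on side $\iota$ is a subset of $V_\iota$ with exactly one literal of each variable, i.e., a truth assignment. An instance consists of nine formulas $\varphi_{ij}$, $i,j\in\{1,2,3\}$, in conjunctive normal form over all the variables. A \emph{solution} gives each name $u$ a label $\lambda(u)\in\{1,2,3\}$ so that $\varphi_{\lambda(u)\lambda(v)}$ is false under $u\cup v$ for all names $u\subseteq V_0$ and $v\subseteq V_1$.

This expresses satisfiability of a 3-CNF formula. Names on side $0$ encode its variables, with label $1$ meaning true and the other labels meaning false. Names on side $1$ encode its clauses. The formula $\varphi_{ij}$ says that $u$ is the variable of the $j$th literal of $v$ and that this literal is false under label $i$.

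For an explicit formula, $n$ is logarithmic and the $\varphi_{ij}$ can be written down from their truth tables. So the problem is NP-hard for logarithmic $n$. If the formula is given by a circuit mapping the index of a clause to its literals, satisfiability is NEXP-complete~\cite{PY}, \cite[Section 20.1]{Pap}. In that case let $v$ list the values of all gates, and let $\varphi_{ij}$ also assert that these values are consistent. So the labelling problem is NEXP-hard.

We may assume that $n$ is even and exceeds any given constant, and that the instance consists of $2^{n/2}$ disjoint \emph{copies} of one instance. To arrange this, pad the instance, double the number of variables, and add clauses to each $\varphi_{ij}$ saying that the new variables of the two sides agree.

Given an instance, put $G_\iota=\{g_{\iota1},g_{\iota2},g_{\iota3}\}$ and
\[
Y'=V_0\cup V_1\cup G_0\cup G_1\cup\{k_{ij};\,1\le i,j\le3\}\cup\{t_0,t_1,e\},\qquad Y=Y'\cup\{m\}.
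\]
The attribute $g_{\iota i}$ stands for label $i$ on side $\iota$. Further, put
\begin{gather*}
R_{0i}=V_1\cup\{t_0,k_{i1},k_{i2},k_{i3}\},\qquad R_{1j}=V_0\cup\{t_1,k_{1j},k_{2j},k_{3j}\},\\
N_{\iota i}=(a\otimes R_{\iota i})\cup(\eta\otimes Y').
\end{gather*}
Let $\mathcal T_{ij}$ consist of the minimal subsets of $V_0\cup V_1$ which meet every clause of $\varphi_{ij}$ and contain a literal of every variable. For names $u\subseteq V_0$ and $v\subseteq V_1$, we have $u\cup v\in\mathcal T_{ij}$ iff $\varphi_{ij}$ is true under $u\cup v$.

Let $\Delta$ consist of the following FAIs, for both sides and all labels:
\begin{align}
\{\}&\Rightarrow o\otimes Y',\label{D1}\\
\{\gr{x}{y}\}&\Rightarrow x\otimes G_\iota&&(x\le a,\ y\in G_\iota\cup\{t_\iota\}),\label{D2}\\
x\otimes\{g_{\iota i},\gr{a}{e}\}&\Rightarrow x\otimes G_\iota&&(x\in K'),\label{D3}\\
x\otimes\{\gr{\nu}{g_{\iota i}}\}&\Rightarrow x\otimes N_{\iota i}&&(x\in K').\label{D4}
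\end{align}
The number of these FAIs does not depend on $n$. The instances of \eqref{D2}--\eqref{D4} are again in the list, and those of~\eqref{D1} follow from its $1$-instance. Hence $M\in\Mod(\Delta)$ iff $M$ satisfies all $1$-instances, and $\Delta$ is stable. Since $x\otimes\nu\le o$ implies $x\otimes a\le o$, we also have:
\begin{itemize}
\item[($\dagger$)] If $M\supseteq o\otimes Y'$ has degree $o$ on $G_\iota\cup\{t_\iota\}$, then $M$ satisfies \eqref{D2}--\eqref{D4} for side $\iota$.
\end{itemize}

Let $\Gamma_1$ consist of $\Delta$ and all FAIs
\begin{align}
\{m,g_{\iota i}\}\cup u&\Rightarrow\{e\}&&(u\text{ a name on side }\iota),\label{V}\\
\{m,k_{ij}\}\cup T&\Rightarrow G_0\cup G_1&&(T\in\mathcal T_{ij}),\label{E1}\\
\{m,k_{ij},e\}&\Rightarrow G_0\cup G_1.\label{F1}
\end{align}
For the structure~\eqref{eq:thr} only, we also define a set $\Gamma_2$, which will give maximal consequents. Add attributes $z_0,z_1,q_0,q_1$ to $Y$, but not to $Y'$. Let $\Gamma_2$ consist of $\Delta$, \eqref{V}, and the following FAIs for both $\iota$:
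\begin{align}
\{m,k_{ij},\gr{\varepsilon}{z_\iota}\}\cup T&\Rightarrow\{t_\iota\}\qquad(T\in\mathcal T_{ij}),\label{E2}\\
\{m,k_{ij},e\}&\Rightarrow\{t_0,t_1\},\label{F2}\\
\{m,e,\gr{a}{z_\iota}\}&\Rightarrow\{q_\iota\},\label{H2}\\
\{m,\gr{a}{q_\iota}\}&\Rightarrow\{t_\iota\}.\label{S2}
\end{align}

The idea is that a witnessed set must contain, for each name, some version of one of the three FAIs~\eqref{V}, and so it chooses a label. By~\eqref{D4}, the chosen antecedent contains $N_{\iota i}$. Two conflicting choices then give antecedents whose intersection is a non-model which no FAI can exclude.

\begin{lemma}\label{le:no}
Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$. If $\Gamma$ is equivalent to a witnessed set $\Sigma$, then the instance has a solution.
\end{lemma}
\begin{proof}
\emph{Step 1: some models.} Fix a name $u$ on side $\iota$ and put $C=\{m,e\}\cup u\cup G_\iota$. Let $W$ have degree $b$ on $C$, degree $\varepsilon$ on $R_{\iota1}\cup R_{\iota2}\cup R_{\iota3}$, and degree $o$ elsewhere. Consider any $Z$ such that
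\begin{itemize}
\item $o\otimes Y\subseteq Z\subseteq W$, and $Z$ agrees with $W$ outside $C$;
\item $Z$ is constant and at least $\varepsilon$ on $G_\iota$;
\item $Z(e)\ge\mu^*$, where $\mu$ is the minimum of $Z$ on $C\setminus\{e\}$.
\end{itemize}
Then $Z$ is a model of $\Gamma$. Indeed, \eqref{D1} is clear. For side $\iota$, \eqref{D2} and \eqref{D3} follow from the second condition, and \eqref{D4} from Lemma~\ref{le:ar}\,(iv). For the other side, use ($\dagger$). The third condition gives~\eqref{V} for $u$. No non-zero instance of \eqref{H2} or \eqref{S2} applies. Each remaining antecedent has degree $1$ at an attribute where $Z$ is at most $\varepsilon$. So only its $c$-instances with $c\le o$ apply, and these hold. In particular, $W$ is a model.

\emph{Step 2: choosing a label.} We claim that some $Q\Rightarrow B\in\Sigma$ and some $i$ satisfy
\begin{equation}\label{eq:sup}
Q\ge\nu\ \text{ on }\{m,g_{\iota i}\}\cup u,\qquad Q<a\ \text{ on }G_{1-\iota}\cup(V_\iota\setminus u).
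\end{equation}
Lower the degree of $W$ at $e$ to $a\to o$, which is less than $b$. The result violates~\eqref{V}, so it violates the $d$-instance of some $Q\Rightarrow B\in\Sigma$. As $W$ is a model, the violation occurs at $e$:
\begin{equation}\label{eq:v2}
d\otimes Q\subseteq W,\qquad a\otimes d\otimes Q(e)\le o<a\otimes d\otimes B(e).
\end{equation}
Thus $a\otimes d>o$. It follows that $Q(y)<a$ wherever $W(y)=o$, which gives the second half of~\eqref{eq:sup}. It also follows that $d\ge a$, for otherwise $a\otimes d\le\varepsilon$, contrary to Lemma~\ref{le:ar}\,(ii). Hence $a\otimes Q\subseteq W$.

Define $Z$ as $W$ outside $C$, as $(a\otimes Q(y))\vee o$ at $y\in\{m\}\cup u$, and as $\varepsilon\vee\max_{g\in G_\iota}(a\otimes Q(g))$ on $G_\iota$. This determines $\mu$, and we put $Z(e)=(a\otimes Q(e))\vee\mu^*\vee o$. By Step 1, $Z$ is a model. It contains $a\otimes Q$, so $a\otimes B(e)\le Z(e)$. Multiplying by $d$ and using~\eqref{eq:v2}, we get $d\otimes\mu^*>o$.

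By Lemma~\ref{le:ar}\,(i), $\mu^*>\varepsilon$. So there is $i$ such that $\mu^*\le a\otimes Q(y)$ for all $y\in\{m,g_{\iota i}\}\cup u$. In particular, $d\otimes\mu^*\le a\otimes d\otimes Q(m)\le a\otimes b=\varepsilon$, and Lemma~\ref{le:ar}\,(ii) yields $\mu^*\ge a$. Thus $a\otimes Q(y)=a$ for all these $y$, which proves~\eqref{eq:sup}. Write $Q_u=Q$ and $\lambda(u)=i$.

\emph{Step 3: there is no conflict.} By~\eqref{eq:sup}, distinct names have distinct antecedents $Q_u$. By Lemma~\ref{le:short}, all but $O(n)$ of them are models of $\Delta$. Hence in one of the $2^{n/2}$ copies all of them are, and it suffices to show that $\lambda$ solves this copy.

Suppose that $u\subseteq V_0$ and $v\subseteq V_1$ are names in this copy, with labels $i$ and $j$, and that $u\cup v\in\mathcal T_{ij}$. By~\eqref{D4}, $Q_u\supseteq N_{0i}$ and $Q_v\supseteq N_{1j}$. So $M=Q_u\cap Q_v$ contains $a\otimes(\{m,k_{ij}\}\cup u\cup v)$ and $\eta\otimes Y'$. Every model containing $M$ contains $a\otimes G_0$, by~\eqref{E1} or by \eqref{E2} and~\eqref{D2}. But $M<a$ on $G_0\cup G_1$, so $M$ is not a model.

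Since $\Sigma$ is witnessed, $Q_u$ and $Q_v$ satisfy all FAIs of $\Sigma$ other than their own two, and so does $M$. Hence $M$ violates a $c$-instance of one of these two, say the first. Then $c\otimes\nu\le M(g_{0i})<a$, so $c<a$. For $\Gamma_2$ this means $c=0$. For $\Gamma_1$ it means $c\le\eta$, while $M\supseteq\eta\otimes Y$. In neither case can the instance be violated.
\end{proof}

\begin{lemma}\label{le:yes}
If the instance has a solution, then $\Gamma_1$ is equivalent to a witnessed set, and $\Gamma_2$ is equivalent to a witnessed set with maximal consequents.
\end{lemma}
\begin{proof}
\emph{The common part.} Let $\lambda$ be a solution. Apply Lemma~\ref{le:stable} to $\Delta$ over $Y'$ to get a witnessed set $\Delta'$. For a name $u$ on side $\iota$ with $\lambda(u)=i$, put $P_u=[\{m,g_{\iota i}\}\cup u]_\Delta$. Then
\begin{equation}\label{eq:P}
\begin{gathered}
P_u\supseteq N_{\iota i}\cup(a\otimes G_\iota),\qquad P_u=a\ \text{ on }R_{\iota i},\\
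P_u<a\ \text{ outside }\{m\}\cup u\cup G_\iota\cup R_{\iota i}.
\end{gathered}
\end{equation}
The lower bounds come from \eqref{D2} and~\eqref{D4}. For the upper bounds, take the $\LL$-set with degree $1$ on $\{m,g_{\iota i}\}\cup u$, $\nu^-$ on the rest of $G_\iota$, $a$ on $R_{\iota i}$, and $a^-$ elsewhere. It is a model of $\Delta$. Indeed, \eqref{D1} is clear and \eqref{D2} holds as $a\le\nu^-$. Next, \eqref{D3} holds as $x\otimes a<a$ implies $x<\nu$. Finally, \eqref{D4} holds as the set contains $N_{\iota i}$ and $x\otimes\nu<\nu$ implies $x\otimes a=x\otimes\nu\otimes a<a$. In the case of $\Gamma_2$, $P_u$ vanishes on the four added attributes.

The set $\Delta'$ together with all FAIs $P_u\Rightarrow\{e\}$ is equivalent to $\Delta$ together with~\eqref{V}. One direction is obvious. For the other, let $M$ be a model of the former set. By stability, for $d\in K$,
\[
d\otimes(\{m,g_{\iota i}\}\cup u)\subseteq M\quad\text{implies}\quad d\otimes P_u\subseteq M,\text{ and so }M(e)\ge d.
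\]
Let $c\otimes(\{m,g\}\cup u)\subseteq M$ with $c\in K$ and $g\in G_\iota$. By~\eqref{D2}, we can take $d=c\wedge a$ and get $M(e)\ge c\otimes a$. By~\eqref{D3}, we can then take $d=c$, as required.

To each $T\in\mathcal T_{ij}$ we assign a side, which depends also on $i$. It is $0$ if $T\cap V_0$ is a name with label $i$, and $1$ otherwise. We have:
\begin{itemize}
\item[($\ddagger$)] If $P_u\ge a$ on $\{k_{ij}\}\cup T$, then $T$ is assigned the side of $u$.
\end{itemize}
Indeed, by~\eqref{eq:P}, the part of $T$ on the side of $u$ equals $u$. If this side is $0$, then $\lambda(u)=i$. If it is $1$, then $\lambda(u)=j$, and $T\cap V_0$ is not a name with label $i$ because $\lambda$ is a solution.

In both sets constructed below, we call the FAIs outside $\Delta'$ \emph{main}. Their antecedents will be models of $\Delta$, by the definition of $P_u$ or by ($\dagger$). They will have degree $1$ at $m$, so no non-zero instance of a main FAI applies to an antecedent in $\Delta'$. No main consequent will be contained in its antecedent. Thus, to see that the set is witnessed, it suffices to take distinct main FAIs $A\Rightarrow B$ and $A'\Rightarrow B'$ and $c\in K$ with $c\otimes A\subseteq A'$, and to show $c\otimes B\subseteq A'$.

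\emph{The set $\Gamma_1$.} Take $\Delta'$, all $P_u\Rightarrow\{e\}$, all FAIs~\eqref{F1}, and all FAIs
\begin{equation}\label{E1'}
\{m,k_{ij}\}\cup T\Rightarrow G_\iota\qquad(T\in\mathcal T_{ij}\text{ is assigned side }\iota).
\end{equation}
These are entailed by $\Gamma_1$. Conversely, $T$ contains a name on side $\iota$, so the $c$-instance of~\eqref{E1} follows from those of \eqref{E1'}, \eqref{V}, and~\eqref{F1}. Now add $o\otimes Y'$ to the antecedents of \eqref{F1} and~\eqref{E1'}. By~\eqref{D1}, the models do not change.

Suppose that $A'$ comes from \eqref{F1} or~\eqref{E1'}. Then $A$ has degree $1$ at an attribute where $A'$ has degree $o$. This is because $P_u$ contains some $g_{\iota i}$, and the sets $\{k_{ij},e\}$ and $\{k_{ij}\}\cup T$ are pairwise incomparable. So $c\le o$ and $c\otimes B\subseteq A'$.

Suppose that $A'=P_u$. If $c<a$, then $c\otimes B\subseteq\eta\otimes Y'\subseteq P_u$. If $c\ge a$, then~\eqref{eq:P} shows that $A$ comes from~\eqref{E1'} and $c=a$. By ($\ddagger$), $B=G_\iota$ for the side $\iota$ of $u$, so again $c\otimes B\subseteq P_u$.

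\emph{The set $\Gamma_2$.} Take $\Delta'$, all $P_u\Rightarrow\{e\}$, all FAIs \eqref{F2}--\eqref{S2}, and those FAIs~\eqref{E2} in which $\iota$ is the side assigned to $T$. The omitted FAIs~\eqref{E2} are entailed. Indeed, from $a\otimes(\{m,k_{ij}\}\cup T)$ we successively derive $t_\iota$, $G_\iota$, $e$, and $t_{1-\iota}$ to degree $a$, which gives the $a$-instance. For the $1$-instance we also have $m$ to degree $1$ and $z_{1-\iota}$ to degree $\varepsilon$. The $a$-instance of~\eqref{H2} then gives $q_{1-\iota}$ to degree $a$, and~\eqref{S2} gives $t_{1-\iota}$ to degree $1$.

Now replace the consequent of each $A\Rightarrow B$ by $\langle A\rangle_{\Gamma_2}$. This preserves equivalence. It leaves $\Delta'$ unchanged, because $\Delta$ and $\Gamma_2$ give the same closures to $\LL$-sets vanishing at $m$.

Let $c\in\{a,1\}$ and $c\otimes A\subseteq A'$. Then $A$ is not of the form $P_u$, since no other main antecedent is at least $a$ on $u\cup G_\iota$. It does not come from \eqref{F2}, \eqref{H2}, or~\eqref{S2} either, since each of
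\[
\{\gr{a}{k_{ij}},\gr{a}{e}\},\qquad\{\gr{a}{e},\gr{\varepsilon}{z_\iota}\},\qquad\{\gr{\varepsilon}{q_\iota}\}
\]
is contained in just one main antecedent. So $A=\{m,k_{ij},\gr{\varepsilon}{z_\iota}\}\cup T$. By incomparability, $A'=P_u$ for some $u$, which lies on side $\iota$ by ($\ddagger$). As $P_u(z_\iota)=0$, we have $c=a$.

Let $U$ have degree $1$ on $\{m,k_{ij},t_\iota\}\cup T$, degree $\varepsilon$ at $z_\iota$, degree $0$ at $z_{1-\iota}$ and $q_{1-\iota}$, and degree $a$ elsewhere. Let $U'=a\otimes(Y'\cup\{m\})$. Every instance from $\Gamma_2$ which applies to $U'$ has its consequent in $a\otimes Y'$. For $U$, the only further consequents are $\{t_\iota\}$ and $\{\gr{a}{q_\iota}\}$. Hence both are models. Since $A\subseteq U$ and $a\otimes A\subseteq U'$, \eqref{eq:sat} and~\eqref{eq:P} give
\[
a\otimes\langle A\rangle_{\Gamma_2}\subseteq(a\otimes U)\cap U'=\bigl(a\otimes(\{m,k_{ij},t_\iota\}\cup T)\bigr)\cup(\varepsilon\otimes Y')\subseteq P_u.\qedhere
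\]
\end{proof}

The sets $\Gamma_1$ and $\Gamma_2$ are exponentially large in $n$, but they are complete in small contexts.

\begin{lemma}\label{le:table}
Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$. A formal $\LL$-context in which $\Gamma$ is complete can be computed from the labelling instance in polynomial time.
\end{lemma}
\begin{proof}
The set $Y_0=Y\setminus(V_0\cup V_1)$ has at most $23$ elements. Literals occur in antecedents only in \eqref{V}, \eqref{E1}, and~\eqref{E2}, and there they range over the minimal transversals of one of eleven lists of clauses. For side $\iota$, the list consists of its $n$ pairs of complementary literals. For $i,j$, it consists of all $2n$ pairs and the clauses of $\varphi_{ij}$. An $\LL$-set is at least $c$ on some minimal transversal of a list iff there is no clause in the list on which it is everywhere below $c$. In particular, membership in $\Mod(\Gamma)$ can be tested in polynomial time.

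Let $M$ be a model and $y$ a literal. For each list and each $c\in K$, choose a clause on which $M$ is below $c$, if there is one. Let $M_y$ be the greatest $\LL$-set which agrees with $M$ on $Y_0\cup\{y\}$ and is below the respective $c$ on each chosen clause. Then $M\subseteq M_y$. Whenever an instance applies to $M_y$, an instance with the same consequent applies to $M$. So $M_y$ is a model, and $M=\bigcap_yM_y$.

Each $M_y$ is determined by $y$, a bounded number of degrees, and at most $11|K|$ clauses. Enumerate these polynomially many candidates and take as rows those which are models. Every model is an intersection of rows, so the rows satisfy exactly the FAIs entailed by $\Gamma$.
\end{proof}

\begin{theorem}\label{th:hard}
\leavevmode
\begin{enumerate}
\item[(i)] Fix a finite residuated chain with a non-multiplicative hedge. It is NP-complete to decide whether a set of FAIs is equivalent to a witnessed one. It is NEXP-complete to decide whether a formal $\LL$-context has a witnessed base.
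\item[(ii)] Fix the four-element \L ukasiewicz chain with the hedge~\eqref{eq:thr}. It is NP-complete to decide whether a set of FAIs is equivalent to a witnessed one with maximal consequents. It is NEXP-complete to decide whether a formal $\LL$-context has a base given by pseudo-intents.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:short}, a non-redundant set equivalent to $\Gamma$ has at most $|L|^2|Y||\Gamma|$ elements. It can be guessed, and all required properties can be checked in polynomial time by computing least models. So the problems for sets of FAIs are in NP. For a context, run the same procedure on the complete set $\{A\Rightarrow A^\du;\,A\in L^Y\}$, which gives membership in NEXP.

For hardness, use $\Gamma_1$ in (i) and $\Gamma_2$ in (ii). By Lemmas \ref{le:no} and~\ref{le:yes}, the answer is positive iff the labelling instance has a solution. For logarithmic $n$, the sets can be written down in polynomial time, which proves NP-hardness. For general $n$, Lemma~\ref{le:table} proves NEXP-hardness.
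\end{proof}

\begin{corollary}\label{co}
The problems for contexts in Theorem~\ref{th:hard} are not in NP. Unless $\mathrm{EXP}=\mathrm{NEXP}$, they cannot be solved even in time polynomial in $|X|\cdot|L|^{|Y|}$.
\end{corollary}
\begin{proof}
We have $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. An algorithm with the stated running time would put a NEXP-complete problem in EXP.
\end{proof}

\section{Observations and Comments}\label{sec:com}
For multiplicative hedges, Proposition~\ref{pr:V} replaces the search through independent sets by a computation polynomial in $|X|\cdot|L|^{|Y|}$. For the hedge~\eqref{eq:thr}, the search still works if it is followed by a test of completeness. By Corollary~\ref{co}, it has no such replacement unless $\mathrm{EXP}=\mathrm{NEXP}$.

Non-multiplicative hedges do not occur on G\"odel chains, where $\otimes$ is the minimum, or on scales with at most three degrees. So Example~\ref{ex:three} uses a scale of the least possible size. On the \L ukasiewicz chain $\{0,\frac1n,\dots,1\}$, the threshold hedge with $K=\{0\}\cup\{x;\,x\ge\theta\}$ is non-multiplicative for every degree $\theta$ with $\frac1n<\theta<1$. Thus the identity and globalization are the only threshold hedges for which witnessed bases always exist.

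\begin{remark}
The same obstruction arises without hedges if the conjunctor need not be associative or commutative, as in multi-adjoint frameworks. On a finite chain, let $\lceil c\rceil$ be the least element of $K$ above or equal to $c$, and put $c\mathbin{\&}x=\lceil c\rceil\otimes x$. This operation preserves suprema in both arguments, so it has two residua. The greatest $c$ with $c\mathbin{\&}A\subseteq M$ is $S_{\&}(A,M)=S(A,M)^*$. Hence the hedge-free condition $S_{\&}(A,M)\le S_{\&}(B,M)$ holds iff $M$ satisfies $A\Rightarrow B$ in our sense. Our non-existence and NP-completeness results for sets of FAIs therefore hold for this semantics too. An extension of~\cite{V1,V2} to such frameworks has to restrict the conjunctors as well as the hedges.
\end{remark}

Two questions remain open. Theorem~\ref{th:char} covers all finite residuated lattices, but our reduction uses linearity, and we do not know whether Theorem~\ref{th:hard}\,(i) holds without it. We also do not know for which other chains and hedges Theorem~\ref{th:hard}\,(ii) holds.

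\end{document}
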